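# Setting Confidence Belts for a Poisson Signal from the Likelihood Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roe and Woodroofe argued that an experiment which sees no events should report the same limit whatever its expected background. We turn their reasoning into a requirement on interval methods, and combine it with Neyman coverage in all binned experiments whose background distribution is known but otherwise arbitrary. The requirement is equivalent to the likelihood principle. For methods with continuous limits we find a necessary and sufficient condition for coverage. For monotone methods there are two main consequences. First, at every outcome of every experiment with Poisson background, the smallest possible upper limit is the Bayesian limit for the uniform prior. Second, there is no best lower limit. In a counting experiment with background mean $b$, the number $z(b)$ of standard deviations needed to exclude zero signal must tend to infinity, and $\limsup z(b)/\sqrt{2\ln\ln b}\ge1$. This bound is attained. The main tool is a construction of backgrounds that imitate optional stopping in an experiment of fixed exposure.

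## 1. Introduction

A search experiment counts a Poisson signal of mean $\theta\ge0$ together with background. Two things are commonly asked of the resulting interval. It should cover $\theta$ with the stated probability, and it should not depend on background fluctuations that are known not to have occurred. Neyman constructions are built to meet the first demand, and Bayesian intervals meet the second.

We ask which methods meet both, and which of these are best. A method here must apply to binned data with any known background distribution, Poisson or not. For the optimality results it must also be monotone. No prior, loss function or metric is assumed. Even so, the uniform prior gives the best upper limit whenever the background is Poisson, while lower limits must pay a penalty known from sequential testing.

Sections 2 and 3 review the closest earlier work. The results are described in Sections 4–6 and proved in the Appendix.

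## 2. The Roe–Woodroofe Intervals

With no events and a background mean of 3, the unified method of Feldman and Cousins [2] gives a 90% upper limit of 1.08. Without background it gives 2.44. In both cases the experimenter has learned exactly that no signal event occurred.

Roe and Woodroofe [3] removed this discrepancy by conditioning on the background being at most the observed count. Cousins [4] showed that, in the Gaussian problem, their construction raises the lower limit and undercovers. They then proposed the shortest credible intervals for a uniform prior [1], and extended them to events carrying auxiliary measurements. For the Gaussian problem they proved that credibility $1-\epsilon$ gives coverage at least $(1-\epsilon)/(1+\epsilon)$. The bound was later raised to $1-3\epsilon/2$ for $\epsilon\le1/3$ [5], but the true coverage does fall below $1-\epsilon$.

Two further issues were raised in [1]. The optimality of the intervals depends on the prior and the metric. Also, for a single count, the uniform-prior upper limit [6] equals the $CL_s$ limit [7], and the authors suspected that this was more than a coincidence. It is known that the corresponding tail probability is admissible [8], and that the equality persists in some other one-dimensional models [9]. These results do not show that a frequentist is obliged to use the limit. It is generally presented as a convenient choice that accepts overcoverage in order to obey the likelihood principle [10].

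## 3. Punzi's Strong Confidence

Punzi [11] also sought a general principle behind the case of no events. He required invariance under rescaling of the probabilities on any part of the sample space, over all statistical models, and derived a strengthened form of coverage. It permits $\theta$ to be excluded only where its likelihood is at most $\epsilon$ times the maximum. This rules out even the classical 90% limit of 3.89 for one event and no background, where the ratio is 0.22.

We require coverage only in experiments where a signal is added to an independent background. This leaves room for the classical limit, and makes upper and lower limits behave very differently.

## 4. Sound Methods

### A. Experiments

The number $S$ of signal events is Poisson with mean $\theta$, mass function $p_\theta(s)$ and distribution function $P_\theta(s)$. An *experiment* has finitely many channels. Signal events fall independently in channel $i$ with known probability $g_i$. The vector $B$ of background counts is independent of the signal and has any known distribution. We observe the vector $X$ of combined counts, with total $|X|$. A *Poisson background* has independent Poisson counts with positive means.

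An experiment may also have finitely many modes, each with its own channels and background. One mode is chosen at random and recorded as part of the outcome. We write $\delta E\oplus(1-\delta)F$ for the experiment that runs $E$ with probability $\delta$ and $F$ otherwise. The *ideal* experiment $E_0$ observes $S$ itself.

The *profile* of an outcome $x$ is $k_x(s)={\rm Prob}(X=x\mid S=s)$. It belongs to the set $\mathcal K$ of non-negative sequences on $\{0,1,\dots\}$ with finite support. Outcomes with $k_x=0$ are impossible and need no interval. For $k\in\mathcal K$, put

$$L_k(\theta)=\sum_s k(s)p_\theta(s),\qquad |k|=\sum_s k(s),\qquad (\sigma k)(s)=k(s+1).$$

The likelihood of $x$ is $L_{k_x}$, and it determines $k_x$.

Every nonzero $k$ supported in $\{0,\dots,n\}$ occurs, up to a constant factor. It is the profile of the count $n$ in the one-channel experiment $E_k$ with

$${\rm Prob}(B=j)=k(n-j)/|k|,\qquad 0\le j\le n. \tag{1}$$

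For nonzero profiles, write $k\preceq k'$ if $k(t)k'(s)\le k(s)k'(t)$ whenever $s<t$. This is the likelihood ratio order, and we use its standard properties [12]. It is transitive. It implies that $k'/|k'|$ is stochastically at least as large as $k/|k|$, and that $L_{k'}/L_k$ is nondecreasing on $(0,\infty)$.

A profile is *log-concave* if its support is an interval and $k(s)^2\ge k(s-1)k(s+1)$. In that case $\sigma^jk\preceq k$ whenever $\sigma^jk\ne0$.

### B. Three Requirements

Call $F$ a *blurring* of $E$ if its data can be simulated from those of $E$. That is, $k_y=\sum_xQ(x,y)k_x$ for some stochastic matrix $Q$. We say that $y$ *conceals* $x$ if $Q(x,y)>0$.

A *method* assigns an interval $[\ell,u]$, with $0\le\ell\le u\le\infty$, to every outcome of every experiment. Fix $0<\epsilon<1$. A method is *sound* if it has the following properties.

**(C) Coverage.** In every experiment, ${\rm Prob}_\theta(\ell\le\theta\le u)\ge1-\epsilon$ for all $\theta\ge0$.

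**(I) Irrelevance.** If an outcome $y$ of a blurring conceals only one outcome $x$, then $x$ and $y$ receive the same interval.

**(M) Monotonicity.** Within any one experiment, if $k_x\preceq k_{x'}$, then neither limit is smaller at $x'$ than at $x$.

Requirement (I) is the argument of Section 2. Adding background blurs the ideal experiment, and a count of zero conceals only $S=0$. For a single count with Poisson background, (M) says that the limits do not fall when the count rises.

Theorem 1 shows that (I) holds if and only if the interval depends only on the likelihood, up to a constant factor. This is a result of the kind due to Birnbaum [13], proved here without leaving our class of experiments. We may therefore write $\ell(k)$ and $u(k)$.

Conditioning on $|B|\le n$ multiplies the likelihood of an outcome with $n$ events by a constant. So a sound method reports the same interval in the original experiment and in the Roe–Woodroofe conditional experiment, and it has coverage in both.

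## 5. Frequentist Properties

### A. A Criterion for Coverage

Fix $\theta$ and a set $R$ of nonzero profiles. A *budget* for $R$ is a function $W:\mathcal K\to[0,\infty)$ such that $W(ck)=cW(k)$ for $c\ge0$, $W(k+k')\ge W(k)+W(k')$, and

$$W(\sigma k)+L_k(\theta)\,1_R(k)\ \le\ W(k)\ \le\ \epsilon|k|. \tag{2}$$

Informally, $W(k)$ bounds the error probability spent on an outcome and on all outcomes that can grow into it.

Let $R_\theta$ be the set of profiles at which a method obeying (I) excludes $\theta$. Theorem 3 shows that *a method with continuous limits satisfies (C) if and only if every $R_\theta$ has a budget*. Without continuity, a budget for $R_\theta$ is sufficient and a budget for its interior is necessary.

Sufficiency is a telescoping argument of the sort used for maximal inequalities [14]. Zhu and Duchi [15] use related certificates for tests of a non-negative mean, including a minimum of two integrals like the one in Theorem 4.

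Necessity is the harder direction. It rests on Theorem 2, which shows that a suitable background can imitate any detector whose state moves one step up a finite tree with each signal event. The construction uses random coding and soft covering [16].

### B. The Upper Limit

Let $u^*_\epsilon(k)$ be the one-sided credible limit for the uniform prior. It is the solution $\theta$ of

$$T_k(\theta)\equiv\frac{\int_\theta^\infty L_k(t)\,dt}{\int_0^\infty L_k(t)\,dt}=\frac{1}{|k|}\sum_sk(s)P_\theta(s)=\epsilon. \tag{3}$$

Theorem 4 states that $[0,u^*_\epsilon]$ is sound, and that every sound method has

$$u(k)\ge u^*_\epsilon(k)\quad\text{for every log-concave }k. \tag{4}$$

Poisson backgrounds always give log-concave profiles (Section 6). The inequality holds outcome by outcome, so it survives any increasing change of parameter.

For a background mean $b=3$ and $\epsilon=0.1$, the bounds at $n=0,1,2$ are 2.30, 2.84 and 3.52. The unified limits [2] are 1.08, 1.88 and 3.04. Thus the reasoning that rejects the first of these also rejects the other two.

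### C. The Lower Limit

Let $k$ be log-concave, with $k(0)>0$ and a maximum at $m$. Put

$$\tilde k(s)=\frac{k(\min(s,m))}{k(m)},\qquad \ell^*(k)=\inf\Big\{\theta\ge0:\sum_s\tilde k(s)p_\theta(s)>\epsilon\Big\}. \tag{5}$$

Theorem 5 shows that $\ell^*(k)$ is the largest lower limit that a sound method can report at $k$. In particular, excluding zero requires $k(0)/\max_sk(s)\le\epsilon$. This ratio is a minimum Bayes factor in the sense of [17], here derived from coverage. For $b=3$ and $n=6$ it equals 0.225. No sound 90% interval excludes zero there, although the unified interval does.

Unlike the upper bound, this bound cannot be attained everywhere by one method. Write $\ell_b(n)$ for the lower limit from a single count $n$ with Poisson background $b$. Let $B_b$, $b>0$, be a unit-rate Poisson process independent of $S$. Theorem 6 shows that, for every sound method and every countable set $\mathcal B\subset(0,\infty)$,

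$${\rm Prob}_\theta\big[\ell_b(S+B_b)>\theta\text{ for some }b\in\mathcal B\big]\le\epsilon. \tag{6}$$

The lower limits must hold simultaneously over background levels, although none of our experiments has a stopping rule.

Let $b+z(b)\sqrt b$ be the smallest count with $\ell_b>0$, taking $z(b)=\infty$ if there is none. It follows from (6) that

$$\lim_{b\to\infty}z(b)=\infty,\qquad \limsup_{b\to\infty}\frac{z(b)}{\sqrt{2\ln\ln b}}\ge1. \tag{7}$$

In their Gaussian forms, the 90% belts of [2] and [1] become two-sided at 1.28 and 1.34 standard deviations. No sound method has a finite limiting transition point.

The constant in (7) is sharp. Write $\epsilon=\epsilon_1+\epsilon_2$ with both terms positive. Following Robbins's method of mixtures [18], let

$$\Lambda_k(\theta)=\int_0^\infty\frac{L_k(\theta+t)}{L_k(\theta)}\,\pi(t)\,dt,\qquad \pi(t)=\frac1{v\ln v\,(\ln\ln v)^2},\quad v=t+e^e,$$

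and set

$$u=u^*_{\epsilon_1},\qquad \ell=\min\big[u,\ \inf\{\theta>0:\Lambda_k(\theta)\le1/\epsilon_2\}\big]. \tag{8}$$

This belt is sound, and the limit superior in (7) equals 1 (Theorem 7). It passes from an upper limit to a two-sided interval as the count grows. With no events it gives $[0,\ln(1/\epsilon_1)]$ for every background.

### D. Discovery

Call an outcome a *discovery* if $\ell>0$. A natural extension of (I), in the spirit of Savage's sure-thing principle [19], is the following.

**(ST)** If every outcome concealed by $y$ is a discovery, then so is $y$. If none is, then neither is $y$.

Assume (C), (I) and (ST), and that any event in the ideal experiment is a discovery. Theorem 8 shows that there are fixed numbers $a_s\ge0$, with $\sum_{s\ge1}a_s\le\epsilon$, such that discovery is equivalent, apart from ties, to

$$\sum_{s\ge1}a_sk(s)>k(0). \tag{9}$$

Unless all $a_s$ vanish, this is a Bayes factor test. It uses one prior on the signal count for all experiments, and a threshold of at least $1/\epsilon$. Related representations are known when validity under optional stopping is assumed [20].

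## 6. Events with Auxiliary Measurements

Suppose that $n$ events are seen over a Poisson background of total mean $b$. Let $r_i$ be the ratio of the signal probability to the background probability for the channel of event $i$. The likelihood is proportional to $e^{-\theta}\prod_i(b+\theta r_i)$.

As in [1], let $C_{n,s}$ be the average of the products of $s$ of the $r_i$, taken over all subsets of size $s$. Expanding the product gives

$$k(s)\propto C_{n,s}\,\frac{b^{n-s}}{(n-s)!},\qquad 0\le s\le n. \tag{10}$$

Newton's inequalities state that $C_{n,s}^2\ge C_{n,s-1}C_{n,s+1}$. The other factor in (10) is also log-concave, and the support is an interval containing 0. Hence (4) and the bound $\ell\le\ell^*$ apply at every outcome, with any number of channels.

Equations (1) and (10) also explain the connection with $CL_s$. The data have the same likelihood as a plain count of $n$ events whose background has distribution

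$${\rm Prob}(B=j)\propto C_{n,n-j}\,b^j/j!,\qquad 0\le j\le n.$$

In that experiment ${\rm Prob}_0(X\le n)=1$ and ${\rm Prob}_\theta(X\le n)=T_k(\theta)$. The ordinary $p$-value, the $CL_s$ ratio and the posterior tail are therefore the same number. By (I), a method must treat the actual data as it treats this count. When all $r_i=1$, the experiment is exactly the Roe–Woodroofe conditional experiment.

## 7. Concluding Remarks

Under (C), (I) and (M), the uniform prior is a conclusion rather than a choice. For Poisson backgrounds, no sound method can remove any of the overcoverage of its upper limit by lowering that limit. The same requirements rule out a two-sided belt with a bounded discovery threshold.

These conclusions use coverage for all known backgrounds. The proof of (4) needs only the simple backgrounds (1), which generalize those already used in [3]. The proofs for lower limits need far more irregular ones. We make no corresponding claim for methods required to cover only under Poisson backgrounds. We have also not treated unknown nuisance parameters, except that a background averaged over a fixed prior is again a known background.

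## Appendix: Proofs of the Characterization and Optimality Theorems

### A. The Likelihood Principle

**Lemma 1:** *Let $A$ be a finite set of outcomes of $E$, and let $y$ be an outcome of $F$. Suppose that $\delta\sum_{x\in A}k_x=\delta'k_y$, where $\delta,\delta'>0$ and $\delta+\delta'<1$. Then $\delta'F\oplus(1-\delta')E$ is a blurring of $\delta E\oplus(1-\delta)E_0$ in which $y$ conceals exactly $A$.*

Proof: If $E$ is run and gives $x$, report $y$ when $x\in A$ and report $x$ otherwise. If $E_0$ is run and gives $s$, report an outcome with probability proportional to

$$\delta'k_{y'}(s)\ \ (y'\ne y),\qquad (1-\delta')k_x(s)\ \ (x\in A),\qquad (1-\delta-\delta')k_x(s)\ \ (x\notin A).$$

These weights sum to
$$\delta'[1-k_y(s)]+1-\delta-\delta'+\delta\sum_{x\in A}k_x(s)=1-\delta.$$
So every outcome $y'$ of $F$, including $y$, has profile $\delta'k_{y'}$, and every outcome $x$ of $E$ has profile $(1-\delta')k_x$. ◇

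**Theorem 1:** *A method satisfies (I) if and only if outcomes with proportional profiles, in the same or different experiments, receive the same interval.*

Proof: If $y$ conceals only $x$, then $k_y=Q(x,y)k_x$. This proves sufficiency.

Now assume (I). The experiment $\delta E\oplus(1-\delta)E$ is a blurring of $E$, so $x$ keeps its interval when it occurs in the first mode. For every $H$, the experiment $\delta E\oplus(1-\delta)H$ is a blurring of $\delta E\oplus(1-\delta)E_0$ that leaves the first mode untouched. Comparing $H=E$ with a general $H$, we see that $x$ has the same interval in $E$ as in every such mixture. If $k_y\propto k_x$, Lemma 1 with $A=\{x\}$ now shows that $x$ and $y$ have the same interval. ◇

Any two profiles can be placed in two modes of one experiment. For a sound method, (M) therefore applies to every pair $k\preceq k'$.

### B. Backgrounds That Imitate a Tree

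Consider a finite rooted tree or forest with weights $\beta_v\ge0$ on its vertices. Let $h_v(s)$ be the total weight of the descendants exactly $s$ generations below $v$, so that $h_v(0)=\beta_v$. This is the profile of $v$ for a detector that starts according to $\beta$ and moves to the parent vertex at each signal event. Write $\|\cdot\|$ for the sum of absolute values.

**Theorem 2:** *Let the tree have height $D$ and total weight 1, and let $\delta>0$. There is an experiment, together with disjoint sets $A_v$ of count vectors and probability mass functions $\mu_v$ on $A_v$, such that $k_x(s)=0$ for $x\in A_v$ and $s>D$, and*

$$\sum_{x\in A_v}\|k_x-\mu_v(x)h_v\|\le\delta\quad\text{for every }v. \tag{11}$$

Proof: We use $N$ channels with $g_i=1/N$, and let $g$ also denote the distribution of one such uniform event. The background will encode the path to a vertex so that one more event erases its last step. Let $V$ be the number of vertices, and let $0<\eta<1$.

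*Construction.* Put $f_D=0$. For $i=D,\dots,1$, choose an integer $m_i\ge1$ so large that $f_{i-1}=m_i+f_i+1$ satisfies $f_{i-1}/(f_i+1)\ge2\eta^{-2}$. Define

$$\kappa_i(n)=M_i\binom n{m_i}\Big/\binom N{m_i}.$$

For large $N$, the integers $M_i$ can be chosen so that $\eta/2\le\kappa_i(f_{i-1}-1)\le\eta$. Then

$$\kappa_i(f_{i-1})=\kappa_i(f_{i-1}-1)\,\frac{f_{i-1}}{f_i+1}\ge\frac1\eta .$$

Give each vertex at depth $i\ge1$ a list of $M_i$ sets of $m_i$ channels. Draw all these sets independently and uniformly. Thus $\kappa_i(n)$ is the expected number of entries of one list contained in a given set of $n$ channels.

For $v$ at depth $j$, define a distribution $\nu_v$ of count vectors as follows. For each of the $j$ non-root vertices on the path to $v$, select an entry of its list at random and put one event in each channel of that entry. Then add $f_j$ uniform events. The total count is $f_0-j$.

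*One event erases the last step.* Let $v$ have depth $i\ge1$ and parent $v^+$. The distributions $\nu_v*g$ and $\nu_{v^+}$ share all convolution factors but one. In the first, that factor is an entry from the list of $v$ plus $f_i+1$ uniform events. In the second, it is $f_{i-1}$ uniform events.

In either factor, two events share a channel with probability at most $f_0^2/N$. Conditionally on no sharing, the second factor is uniform on sets $x$ of $f_{i-1}$ channels. The first gives $x$ the probability $Z(x)/[M_i\binom{N-m_i}{f_i+1}]$, where $Z(x)$ is the number of entries of the list contained in $x$. The ratio of these two probabilities is $Z(x)/\kappa_i(f_{i-1})$.

Over the choice of lists, $Z(x)$ is binomial with mean $\kappa_i(f_{i-1})$. The ratio therefore has mean 1 and variance at most $\eta$. Convolution does not increase $\|\cdot\|$, so

$${\rm E}\,\|\nu_v*g-\nu_{v^+}\|\le\sqrt\eta+4f_0^2/N. \tag{12}$$

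*The vertex can be read.* Given a count vector with total $f_0-j$, where $0\le j\le D$, proceed for $i=1,\dots,j$. Search all lists at depth $i$ for an entry whose channels are all occupied. If there is exactly one, remove one event from each of its channels. Otherwise declare failure. Return the vertex owning the last entry found, or the root if $j=0$. Let $A_v$ be the set of vectors for which $v$ is returned.

Suppose the vector is drawn from $\nu_v$, and fix the positions selected in the lists. After the selected entries at depths less than $i$ are removed, at most $f_{i-1}-1$ events remain. These contain the selected entry at depth $i$, and are independent of every other entry at that depth. The expected number of false matches at step $i$ is thus at most $V\eta$. Hence

$${\rm E}\,[1-\nu_v(A_v)]\le DV\eta. \tag{13}$$

*Conclusion.* Given $0<\gamma<1$, choose $\eta$ small and then $N$ large, so that the bounds (12) and (13), summed over all vertices, total less than $\gamma$. Fix lists for which each of these errors is at most $\gamma$. Let $\mu_v$ be $\nu_v$ conditioned on $A_v$, so that $\|\mu_v-\nu_v\|\le2\gamma$.

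Take the background distribution to be $\sum_w\beta_w\nu_w$. If $v$ has depth $j$ and $x\in A_v$, comparison of total counts gives

$$k_x(s)=\sum_{w\text{ at depth }j+s}\beta_w\,(\nu_w*g^{*s})(x).$$

This vanishes for $s>D$. Each $\nu_w*g^{*s}$ in the sum is within $(D+2)\gamma$ of $\mu_{v'}$, where $v'$ is the ancestor of $w$ at depth $j$. On $A_v$, the function $\mu_{v'}$ vanishes unless $v'=v$. Summing over $s$ and $w$ bounds the left side of (11) by $(D+2)\gamma$, which can be made less than $\delta$. ◇

### C. The Criterion for Coverage

Let $R^\circ_\theta$ consist of those $k\in R_\theta$ with the following property. For every $D$, all $k'\in\mathcal K$ that agree with $k$ beyond $D$ and are sufficiently close to $k$ lie in $R_\theta$. Both $R_\theta$ and $R^\circ_\theta$ are invariant under positive scaling.

We say that the limits are *continuous* if, for every $D$, they are continuous on the nonzero profiles supported in $\{0,\dots,D\}$. In that case $R_\theta^\circ=R_\theta$.

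**Lemma 2:** *If a method satisfies (C) and (I), then for every finite weighted forest,*

$$\sum_{v:\,h_v\in R^\circ_\theta}L_{h_v}(\theta)\le\epsilon\sum_v\beta_v. \tag{14}$$

Proof: The case of zero total weight is trivial. Otherwise join the roots to a new root of weight zero, normalize the weights, and apply Theorem 2.

Choose $\rho>0$, independent of $\delta$, so that every profile supported in $\{0,\dots,D\}$ and within $\rho$ of some $h_v\in R^\circ_\theta$ lies in $R_\theta$. For such a $v$, let $A_v'$ be the set of $x\in A_v$ with $\|k_x-\mu_v(x)h_v\|<\rho\,\mu_v(x)$. The method excludes $\theta$ on $A'_v$. By (11), $\mu_v(A'_v)\ge1-\delta/\rho$, and so

$${\rm Prob}_\theta(A'_v)\ge(1-\delta/\rho)L_{h_v}(\theta)-\delta.$$

Sum over these disjoint sets, use (C), and let $\delta\to0$. ◇

**Theorem 3:** *Let a method satisfy (I). If every $R_\theta$ has a budget, then (C) holds. If (C) holds, then every $R_\theta^\circ$ has a budget. For continuous limits, (C) is therefore equivalent to the existence of these budgets.*

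Proof: Let $W$ be a budget for $R_\theta$, and consider any experiment. Conditioning on the channel of the last signal event gives, within each mode,
$$\sigma k_x=\sum_ig_ik_{x-e_i}.$$
Here $e_i$ is one event in channel $i$, and impossible outcomes have profile 0. Put $w_n=\sum_{|x|=n}W(k_x)$ and $w_{-1}=0$. Superadditivity and homogeneity give $\sum_{|x|=n}W(\sigma k_x)\ge w_{n-1}$. By (2),

$${\rm Prob}_\theta(k_X\in R_\theta,\ |X|=n)\le w_n-w_{n-1}.$$

Summing,

$${\rm Prob}_\theta(k_X\in R_\theta,\ |X|\le n)\le w_n\le\epsilon\sum_{|x|=n}|k_x|=\epsilon\,{\rm Prob}(|B|\le n).$$

Letting $n\to\infty$ proves (C).

Conversely, assume (C). Let $W(k)$ be the supremum of the left side of (14) over finite weighted forests whose root profiles sum to $k$. A path with weights $k(0),k(1),\dots$ is one such forest. All of them have total weight $|k|$, so $0\le W(k)\le\epsilon|k|$ by Lemma 2.

Rescaling weights proves homogeneity, and taking disjoint unions proves superadditivity. Finally, attach the roots of any forest for $\sigma k$ to a new root of weight $k(0)$. The new root has profile $k$, and the other profiles are unchanged. This proves the first inequality in (2) for $R^\circ_\theta$. ◇

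### D. The Upper Limit

**Theorem 4:** *The method $[0,u^*_\epsilon]$ is sound. Every sound method satisfies $u(k)\ge u_\epsilon^*(k)$ at every log-concave profile.*

Proof: Requirement (I) is clear. Since $P_\theta(s)$ increases with $s$, the relation $k\preceq k'$ implies $T_k\le T_{k'}$. This gives (M).

For (C), let $U(k)=\sum_sk(s)P_\theta(s)$, so that $U(k)=U(\sigma k)+L_k(\theta)$. The function

$$W(k)=\min[U(k),\ \epsilon|k|]$$

is homogeneous and superadditive, and $W(\sigma k)\le W(k)$. If $\theta>u^*_\epsilon(k)$, then $W(k)=U(k)\ge W(\sigma k)+L_k(\theta)$. Thus $W$ is a budget.

Now take any sound method, a log-concave $k$ supported in $\{0,\dots,n\}$, and $\theta>u(k)$. In the experiment $E_k$, a possible count $j\le n$ has profile proportional to $\sigma^{n-j}k\preceq k$. By (M), all these counts exclude $\theta$. Therefore

$$\epsilon\ge{\rm Prob}_\theta(X\le n)=\frac1{|k|}\sum_sk(s)P_\theta(s)=T_k(\theta),$$

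and $\theta\ge u_\epsilon^*(k)$. Let $\theta$ decrease to $u(k)$. ◇

### E. The Lower Limit

The next two proofs use the following observation. Suppose that a method is sound, that $k$ has support $\{0,\dots,n\}$, and that $\ell(k)>\theta$. For $h\in\mathcal K$,

$$h/k\text{ positive and strictly increasing on }\{0,\dots,n\}\ \Longrightarrow\ h\in R_\theta^\circ. \tag{15}$$

Indeed, every $h'$ near $h$ has the same property. It then satisfies $k\preceq h'$, whatever its values beyond $n$, and so $\ell(h')>\theta$. No continuity of the method is needed.

**Theorem 5:** *If $k$ is log-concave and $k(0)>0$, the maximum of $\ell(k)$ over sound methods is $\ell^*(k)$.*

Proof: Let $k$ have support $\{0,\dots,n\}$, and let $0\le\theta<\ell(k)$. For $0<\lambda<1$, put $h(s)=\tilde k(s)\lambda^{\max(n-s,0)}$. This sequence is nondecreasing and at most 1, and $h/k$ is strictly increasing on $\{0,\dots,n\}$.

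Let $h^j$ equal $h$ on $\{0,\dots,j\}$ and vanish elsewhere. For $j>n$ we have $h^j\in R^\circ_\theta$ by (15), and $\sigma h^j\ge h^{j-1}$ termwise. A budget is nondecreasing, being non-negative and superadditive. The budget supplied by Theorem 3 therefore satisfies

$$W(h^{j-1})+L_{h^j}(\theta)\le W(h^j)\le\epsilon(j+1).$$

Sum the increments, divide by $j$, and let $j\to\infty$. This gives $\sum_sh(s)p_\theta(s)\le\epsilon$. Letting $\lambda\to1$ gives $\sum_s\tilde k(s)p_\theta(s)\le\epsilon$ for every $\theta<\ell(k)$. Hence $\ell(k)\le\ell^*(k)$.

For attainment, report $[\ell^*(k),\infty]$ at profiles $k'\succeq k$, and $[0,\infty]$ elsewhere. This satisfies (I) and (M). In any experiment, put $a(s)={\rm Prob}(k\preceq k_X\mid S=s)$. For $s<m$, summing the inequalities that define the order gives $k(m)a(s)\le k(s)a(m)\le k(s)$. Thus $a(s)\le\tilde k(s)$ for all $s$. The error probability at $\theta<\ell^*(k)$ is then $\sum_sa(s)p_\theta(s)\le\epsilon$, and at other $\theta$ it is zero. ◇

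**Theorem 6:** *Every sound method satisfies (6) and (7). No sound method attains $\ell^*$ at all counts for all Poisson backgrounds.*

Proof: It suffices to prove (6) for finitely many levels $b_1>\dots>b_J>0$. By (M), $\ell_{b_j}(n)>\theta$ exactly when $n$ is at least some threshold $n_j$. Discard the levels at which this threshold is infinite.

Fix $0<\lambda<1$ and put $X_j=S+B_{\lambda b_j}$. Let $\tau$ be the first $j$ with $X_j\ge n_j$, or $J$ if there is none. Consider the record $Y=(X_1,\dots,X_\tau)$. Increasing $S$ by 1 changes the record by a fixed map $\phi$: add 1 to each entry, and cut the record at its first threshold crossing, if any.

Fix $D\ge n_1$. The possible records with first entry at most $D$ form a finite tree, with parent map $\phi$ and root $(D)$. Give each record $y$ the weight ${\rm Prob}(Y=y\mid S=0)$. The total weight is at most 1. For $y=(y_1,\dots,y_j)$, independence of increments gives

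$$h_y(s)={\rm Prob}(Y=y\mid S=s)=p_{\lambda b_j}(y_j-s)\prod_{i<j}p_{\lambda(b_i-b_{i+1})}(y_i-y_{i+1}).$$

The ratio of $h_y(s)$ to $p_{b_j}(y_j-s)$ is proportional to $\lambda^{-s}$ on $\{0,\dots,y_j\}$. By (15), $h_y\in R^\circ_\theta$ whenever $y_j\ge n_j$. Lemma 2 now gives

$${\rm Prob}_\theta(X_1\le D\text{ and }X_j\ge n_j\text{ for some }j)\le\epsilon.$$

Let $D\to\infty$ and then $\lambda\to1$ to obtain (6).

Take $\theta=0$. Along any fixed sequence $b\to\infty$, the limit superior of $(B_b-b)/\sqrt b$ is almost surely infinite, by the central limit theorem and the zero-one law. If $z(b)$ were bounded above along such a sequence, the probability in (6) would be 1. So $z(b)\to\infty$.

Along the integers, the law of the iterated logarithm gives
$$\limsup_{b\to\infty}\frac{B_b-b}{\sqrt{2b\ln\ln b}}=1$$
almost surely. The second part of (7) follows in the same way.

Finally, $p_b(n)/\max_jp_b(j)\to e^{-z^2/2}$ when $(n-b)/\sqrt b\to z$. A method attaining $\ell^*$ at every count would thus have $z(b)$ bounded above as $b\to\infty$, contrary to (7). ◇

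**Theorem 7:** *The method (8) is sound, and it has $\limsup_{b\to\infty}z(b)/\sqrt{2\ln\ln b}=1$.*

Proof: Requirement (I) is clear. If $k\preceq k'$, then $L_{k'}/L_k$ is nondecreasing, so $\Lambda_k\le\Lambda_{k'}$. Together with Theorem 4, this gives (M).

The density $\pi$ integrates to 1, so ${\rm E}_\theta\Lambda_{k_X}(\theta)\le1$. If $\theta<\ell(k)$ and $L_k(\theta)>0$, then $\Lambda_k(\theta)\ge1/\epsilon_2$; at $\theta=0$ this follows by continuity. By Markov's inequality, the lower limit errs with probability at most $\epsilon_2$. The upper limit errs with probability at most $\epsilon_1$. Hence (C) holds.

For large $b$, let $z^2=2\ln\ln b+6\ln\ln\ln b$, and take a count $n\ge b+z\sqrt b$. For $(z-1)\sqrt b\le t\le z\sqrt b$, the bound $\ln(1+x)\ge x-x^2/2$ gives

$$\ln\frac{L_k(t)}{L_k(0)}=n\ln(1+t/b)-t\ \ge\ \frac{z^2-1}2-\frac{z^3}{2\sqrt b}\ \ge\ \frac{z^2}2-1 .$$

This range of $t$ has $\pi$-probability at least $c/[z\ln b\,(\ln\ln b)^2]$, for a constant $c>0$. Thus
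$$\Lambda_k(0)\ge \frac{c\ln\ln b}{ez}\to\infty.$$
For large $b$, continuity of $\Lambda_k$ gives $\ell_b(n)>0$, and so $z(b)\le z+b^{-1/2}$. Combine this with (7). ◇

### F. Discovery

**Theorem 8:** *Suppose that a method satisfies (C), (I) and (ST), and that every positive count in the ideal experiment is a discovery. There are $a_s\ge0$ with $\sum_{s\ge1}a_s\le\epsilon$ such that $k$ is a discovery if (9) holds, and is not if the strict inequality is reversed.*

Proof: Let $R$ and $R'$ be the sets of nonzero profiles that are and are not discoveries. Given $k$ and $k'$, let $E$ mix $E_k$ and $E_{k'}$ with probabilities proportional to $|k|$ and $|k'|$. It has two outcomes whose profiles are the same multiple of $k$ and of $k'$. Apply Lemma 1 to this pair, with $F=E_{k+k'}$. By (ST) and Theorem 1, each of $R$ and $R'$ is closed under addition.

Let $d_s$ be the profile of the count $s$ in the ideal experiment. Then $d_0\in R'$ by (C) at $\theta=0$, and $d_s\in R$ for $s\ge1$. Define

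$$a_s=\sup\{t\ge0:td_0+d_s\in R\}\in[0,\infty].$$

Adding a multiple of $d_0$ preserves membership in $R'$. So $td_0+d_s$ lies in $R$ if $t<a_s$ or $t=0$, and in $R'$ if $t>a_s$.

If (9) holds, we can write $k=\sum_{s\ge1}k(s)(t_sd_0+d_s)$, where each $t_s$ is zero or less than $a_s$. Terms with $k(s)=0$ are omitted throughout. Hence $k\in R$. If the reverse strict inequality holds, either $k\propto d_0$ or there is such a decomposition with every $t_s>a_s$. Hence $k\in R'$.

It remains to bound $\sum a_s$. Suppose that it exceeds $\epsilon$. Choose a finitely supported $a'\ge0$, with $a'_s<a_s$ wherever $a_s'>0$, whose sum $\alpha$ lies in $(\epsilon,1)$. Define

$$\beta(0)=1-\alpha,\qquad \beta(n)=\sum_{s=1}^na'_s\,\beta(n-s)\quad(n\ge1).$$

This is a compound geometric probability distribution. In the one-channel experiment with background $\beta$, the count $n$ has profile $k_n(s)=\beta(n-s)$. Every $n\ge1$ with $\beta(n)>0$ satisfies (9), and is therefore a discovery. The error probability at $\theta=0$ is at least $\alpha>\epsilon$, contradicting (C). ◇

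## References

[1] B. P. Roe and M. B. Woodroofe, *Setting confidence belts*, Phys. Rev. D **63**, 013009; arXiv:hep-ex/0007048.

[2] G. J. Feldman and R. D. Cousins, Phys. Rev. D **57**, 3873 (1998).

[3] B. P. Roe and M. B. Woodroofe, Phys. Rev. D **60**, 053009 (1999).

[4] R. D. Cousins, arXiv:physics/0001031.

[5] É. Marchand, W. E. Strawderman, K. Bosa and A. Lmoudden, Electron. J. Statist. **2**, 1028 (2008).

[6] O. Helene, Nucl. Instrum. Methods **212**, 319 (1983); G. Zech, Nucl. Instrum. Methods A **277**, 608 (1989).

[7] A. L. Read, J. Phys. G **28**, 2693 (2002).

[8] M. Woodroofe and H. Wang, Ann. Statist. **28**, 1561 (2000).

[9] E. Busato, arXiv:1404.1340; L. Demortier and L. Lyons, arXiv:1408.6123, Appendix A.

[10] R. D. Cousins, arXiv:1807.05996.

[11] G. Punzi, arXiv:hep-ex/9912048.

[12] S. Karlin, *Total Positivity* (Stanford University Press, 1968).

[13] A. Birnbaum, J. Amer. Statist. Assoc. **57**, 269 (1962). For the related censoring principle, see J. O. Berger and R. L. Wolpert, *The Likelihood Principle*, 2nd ed. (IMS, 1988).

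[14] A. M. Garsia, J. Math. Mech. **14**, 381 (1965). For the use of an extremal function to characterize an inequality, see D. L. Burkholder, Ann. Probab. **12**, 647 (1984).

[15] Y. Zhu and J. C. Duchi, arXiv:2609.05360.

[16] C. E. Shannon, Bell Syst. Tech. J. **27**, 379 (1948); A. D. Wyner, IEEE Trans. Inform. Theory **21**, 163 (1975).

[17] W. Edwards, H. Lindman and L. J. Savage, Psychol. Rev. **70**, 193 (1963).

[18] H. Robbins, Ann. Math. Statist. **41**, 1397 (1970).

[19] L. J. Savage, *The Foundations of Statistics* (Wiley, 1954).

[20] A. Ramdas, J. Ruf, M. Larsson and W. Koolen, arXiv:2009.03167.
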